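# A Short Convergence Proof for Asynchronous Adaptive Gradient Tracking with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained convergence proof for DASYAGT, the asynchronous adaptive gradient tracking method of Deng, Gao and Liu. The tracking variable is written as a moving average of past gradients in which every agent has the same total weight. No recursion for the tracking error is then needed, and the analysis reduces to one scalar inequality. With the original step size, the rate improves from $\mathcal O(\ln K/\sqrt K)$ to $\mathcal O(1/\sqrt K)$, with explicit constants. The learning rate of each agent is indexed by its own number of updates. If the global counter is used instead, we show that the original rate holds for activation periods $T\le8$ and can fail for every $T\ge9$.**

***Index Terms*—Decision-dependent distributions, gradient tracking, asynchrony, directed graphs, non-convex optimization.**

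## I. Introduction

When a deployed decision changes the data observed afterwards [2], a network of $n$ cooperating agents faces the problem [3]

$$\min_{x\in\mathbb R^d}F(x):=\sum_{i=1}^nf_i(x),\qquad f_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)].\tag{1}$$

Agent $i$ can sample from the distribution map $\mathcal D_i(\cdot)$ but does not know it.

Narang et al. [4] learn a linear distribution map by online least squares and insert the estimate into the gradient. Deng and Liu [5] combine this device with gradient tracking. For asynchronous directed networks, Tian et al. [6] develop a tracking scheme based on running sums. Kungurtsev et al. [7] extend it to stochastic gradients, and Zhu et al. [8] to two spanning trees with a common root. Deng, Gao and Liu [1] join these lines of work in DASYAGT. Their main result, [1, Theorem 1], bounds the average squared gradient norm over $K$ iterations by $\mathcal O(\ln K/\sqrt K)$.

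The proof in [1] is the only one we know, and it follows [8]. It imports mixing and learning lemmas, introduces a noise-free copy of the tracker, solves coupled inequalities for the consensus and tracking errors, and proves a two-time-scale descent lemma.

Recent analyses of stochastic tracking treat synchronous recursions. Liang et al. [9] and You and Pu [10] study push–pull with fixed matrices, and Wang et al. [11] study it with time-varying ones. For time-varying doubly stochastic matrices, Alghunaim [12] builds a one-step Lyapunov function in the convex case, and Song et al. [13] a multi-step one in the non-convex case.

Our contributions are as follows.

- We prove the theorem with no auxiliary tracker, tracking-error recursion or coupled system. Every error caused by the motion of the iterates is bounded through one number, the root-mean-square size of the active tracker. The mixing and learning estimates are proved here as well.
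- For the same step size and horizons as in [1], we obtain an explicit bound of order $1/\sqrt K+\ln K/K$. Its constants differ from those of [1], and for each fixed problem it is the smaller bound once $K$ is large.
- We settle two points in the statement of [1]. The constant $\delta$ must bound the gradient in $\xi$, as the proof in [1] presupposes. The learning rate must in general follow the local counter. Counterexamples show that the bound of [1] fails otherwise.

Several ingredients are borrowed. The virtual iterate goes back to [14], and the augmented system to [15], [6]. Lemma 1 is Doeblin's classical argument and recovers the mixing estimates of [6], [8]. Averaging over an activation period is from [8], and Lemma 3 is essentially [4, Lemma 21]. Telescoping the gradient differences in the tracker is used for fixed matrices in [9]. Closing estimates in a norm on whole sequences is the small-gain idea of [16], and comparison with a lagged iterate is standard for Markovian noise [17]. What we add is the representation (8) for the asynchronous tracker and the short argument built on it.

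Section II states the method and the assumptions. Section III contains the whole proof of the main theorem, and Section IV concludes. The Appendix treats the two points just mentioned.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf e_i$ for a coordinate vector. For a real vector $a$, let $\operatorname{osc}(a):=\max_la_l-\min_la_l$. The graph $\mathcal G(\mathbf W)$ has an edge $j\to i$ when $w_{ij}>0$. For matrices $P_k$, put $P(k,s):=P_{k-1}\cdots P_s$ and $P(s,s):=\mathbf I$. For random sequences, with $k$ as the dummy index,

$$\langle a_k,b_k\rangle_K:=\frac1K\sum_{k=0}^{K-1}\mathbf E\langle a_k,b_k\rangle,\qquad\|a_k\|_K^2:=\langle a_k,a_k\rangle_K .$$

The quantity to be bounded is $\|\nabla F(\bar x_k)\|_K^2$, where $\bar x_k:=\frac1n\sum_ix_{i,k}$.

## II. DASYAGT

Agent $i$ keeps an estimate of the matrix $A_i$ in Assumption 4 below, starting from a given $A_i^0$. Its query number $t=0,1,\dots$, made at a point $x$, draws fresh samples $\xi\sim\mathcal D_i(x)$, $u\sim\mathcal N(0,\mathbf I_d)$ and $\xi'\sim\mathcal D_i(x+u)$. The query returns the adaptive gradient

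$$\nabla_x\ell_i(x;\xi)+(A_i^t)^\intercal\nabla_\xi\ell_i(x;\xi)\tag{2}$$

and updates the estimate by

$$A_i^{t+1}=A_i^t+\nu_t(\xi'-\xi-A_i^tu)u^\intercal.\tag{3}$$

**Algorithm 1** (DASYAGT [1]).

**Require:** points $x_{i,0}$, a step size $\gamma$, and weights $\mathbf W=[w_{ij}]$, $\mathbf M=[m_{ij}]$. Set $v_{i,l}=\rho_{ij,l}=0$ for $l\le0$, $\tilde\rho_{ij,0}=0$ and $\tau_{ij,-1}=-D$. Obtain $z_{i,0}=g_{i,0}$ by a query at $x_{i,0}$.

At iteration $k=0,1,\dots$, agent $i=i_k$ wakes up with delays $d_{j,k}$ and performs the following steps, in which $j\neq i$ ranges over its neighbors.

1. Set $\tau_{ij,k}=\max\{\tau_{ij,k-1},\,k-d_{j,k}\}$.
2. Set $v_{i,k+1}=x_{i,k}-\gamma z_{i,k}$ and $x_{i,k+1}=w_{ii}v_{i,k+1}+\sum_jw_{ij}v_{j,\tau_{ij,k}}$.
3. Obtain $g_{i,k+1}$ by a query at $x_{i,k+1}$.
4. Set $z_{i,k+\frac12}=z_{i,k}+\sum_j(\rho_{ij,\tau_{ij,k}}-\tilde\rho_{ij,k})+g_{i,k+1}-g_{i,k}$.
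5. Set $z_{i,k+1}=m_{ii}z_{i,k+\frac12}$, $\rho_{ji,k+1}=\rho_{ji,k}+m_{ji}z_{i,k+\frac12}$ and $\tilde\rho_{ij,k+1}=\rho_{ij,\tau_{ij,k}}$.

All other variables keep their values.

**Assumption 1** (Weight matrices and network). $\mathbf W$ is row-stochastic and $\mathbf M$ is column-stochastic. Their diagonal entries and all their nonzero entries are at least $\underline w\in(0,1)$. The set $\mathcal R$ of common roots of spanning trees of $\mathcal G(\mathbf W)$ and $\mathcal G(\mathbf M^\intercal)$ has $r\ge1$ elements.

This is the condition stated in words in [1]. The union printed there is an intersection in [8].

**Assumption 2** (Asynchronous model). Every agent wakes up in any $T\ge n$ consecutive iterations, and $0\le d_{j,k}\le D$.

As in the analysis of [1], the activations and delays are arbitrary but deterministic. A schedule independent of the samples is covered by conditioning on it.

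**Assumption 3** (Objective function and gradient). We have $F^\star:=\inf F>-\infty$, and for all $i$ and $x$, with $\xi\sim\mathcal D_i(x)$:

(i) $\nabla f_i$ is $L$-Lipschitz;

(ii) $\|\mathbf E\nabla_\xi\ell_i(x;\xi)\|\le\delta$;

(iii) $\mathbf E\|\nabla_{x,\xi}\ell_i(x;\xi)-\mathbf E\nabla_{x,\xi}\ell_i(x;\xi)\|^2\le\sigma^2$.

In [1], condition (ii) is printed as $\mathbf E\|\nabla\ell_i\|\le\delta$, with the symbol for the gradient in $x$. It is used there, after (15), in the form above. Appendix B shows that a bound on the gradient in $x$ alone is not enough.

**Assumption 4** (Distribution map). $\mathcal D_i(x)$ is the law of $A_ix+\zeta_i$, where $\zeta_i$ has a fixed law with covariance $\Sigma_i$.

As in [1], we differentiate under the expectation, so that $\nabla f_i(x)=\mathbf E[\nabla_x\ell_i+A_i^\intercal\nabla_\xi\ell_i]$. We write $\|A\|:=\max_i\|A_i\|$.

## III. Convergence of DASYAGT

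We use the constants $\eta$ and $\kappa$ of [1] and a few derived ones:

$$\begin{gathered}B:=(2n-1)T+nD,\qquad\eta:=\underline w^B,\qquad\kappa:=(1-\eta)^{1/B},\\ \alpha:=\frac{r\eta^2}T,\qquad\omega_j:=\kappa^{j-B},\qquad H:=\sum_{j\ge0}\omega_j=\frac1{(1-\eta)(1-\kappa)}.\end{gathered}\tag{4}$$

Then $\alpha\le1$, $H\ge B\ge T$ and $\sum_jj\omega_j\le H^2$. Let $X$ be the diameter of $\{0,x_{1,0},\dots,x_{n,0}\}$, and let $z_k:=z_{i_k,k}$ be the active tracker.

We first remove the delays. Let $\mathbf h_k$ have the rows $x_{1,k},\dots,x_{n,k}$, followed by all $v_{i,k-l}$ with $0\le l\le D$. Step 2 subtracts $\gamma z_k$ from row $i_k$ and then copies or averages rows. Hence

$$\mathbf h_{k+1}=\hat{\mathbf W}_k(\mathbf h_k-\gamma\mathbf e_{i_k}z_k^\intercal)\tag{5}$$

with $\hat{\mathbf W}_k$ row-stochastic.

Call the increment $m_{ji}z_{i,k+\frac12}$ in Step 5 a *packet* from $i$ to $j$. The sum in Step 4 reads the packets sent from $j$ to $i$ at the iterations $l$ with $\tau_{ij,k-1}\le l<\tau_{ij,k}$, so each packet is read once. Let $\mathbf z_k$ have the rows $z_{1,k},\dots,z_{n,k}$, followed by the unread packets. Steps 4 and 5 pool some rows and split the result in the proportions $m_{ji}$. Hence

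$$\mathbf z_{k+1}=\hat{\mathbf M}_k\Big(\mathbf z_k+\sum_i\mathbf e_i(g_{i,k+1}-g_{i,k})^\intercal\Big)\tag{6}$$

with $\hat{\mathbf M}_k$ column-stochastic and possibly rectangular. Both families of matrices are deterministic, and their nonzero entries are at least $\underline w$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $P$ be $\hat{\mathbf W}(k,s)$ or $\hat{\mathbf M}(k,s)^\intercal$.*

*(i) If $k-s=B$ and $o\in\mathcal R$, all entries in column $o$ of $P$ are at least $\eta$.*

*(ii) For all $k\ge s$ and all real vectors $a$, $\operatorname{osc}(Pa)\le\omega_{k-s+1}\operatorname{osc}(a)$.*

*Proof.* Part (i): It suffices to show that these entries are positive. Apply the matrices successively to a coordinate vector, starting at time $s$. Since $w_{jj},m_{jj}>0$, a positive $x_j$ or $z_j$ stays positive. Note that $B=(n-1)(2T+D)+T+D$.

For $\hat{\mathbf W}$, start from $\mathbf e_o$. If $x_j>0$ at time $t$, all stored copies of $v_j$ are positive from time $t+T+D$. Each out-neighbor $i$ then has $x_i>0$ by time $t+2T+D$. Every agent is reached from $o$ by at most $n-1$ edges, so all rows are positive at time $s+B$.

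For $\hat{\mathbf M}$, start from any row. A packet present at time $t$ is read by time $t+T+D$, so some $z_j$ is positive at time $s+T+D$. If $z_j>0$ at time $t$, agent $j$ sends positive packets by time $t+T$. Each out-neighbor $i$ then has $z_i>0$ by time $t+2T+D$. At most $n-1$ edges lead to $o$, so $z_o>0$ at time $s+B$.

Part (ii): A row-stochastic matrix maps $a$ to a vector with entries in $[\min a,\max a]$. If its column $o$ is at least $\eta$, each new entry is $\eta a_o$ plus $1-\eta$ times a point of that interval. So $P$ multiplies the oscillation by at most $(1-\eta)^{\lfloor(k-s)/B\rfloor}\le\omega_{k-s+1}$. □

The next lemma contains everything we use about the network. Put $g_{i,-1}:=0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are deterministic numbers $\psi_k,\phi_k\in[0,1]$ and $c^i_{k,j}$, and a deterministic point $y_0$ in the convex hull of $\{0,x_{1,0},\dots,x_{n,0}\}$, with the following properties.*

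*(i) The sequence $y_{k+1}:=y_k-\gamma\psi_kz_k$ satisfies*

$$\|x_{i,k}-y_k\|\le\omega_kX+\gamma\sum_{j=1}^k\omega_j\|z_{k-j}\|.\tag{7}$$

*(ii) The active tracker satisfies*

$$z_k=\sum_{i=1}^n\sum_{j=0}^{k+1}c^i_{k,j}\,g_{i,k-j},\qquad|c^i_{k,j}|\le\omega_j,\qquad\sum_{j=0}^{k+1}c^i_{k,j}=\phi_k\ \text{ for every }i.\tag{8}$$

*(iii) If $i_k\in\mathcal R$, then $\psi_k\phi_k\ge\eta^2$.*

*Proof.* Part (i): As $k$ grows, the intervals spanned by the entries of $\hat{\mathbf W}(k,s)a$ are nested. By Lemma 1 they shrink to a point $\pi_s^\intercal a$, where $\pi_s$ is a stochastic vector. Each entry is therefore within $\omega_{k-s}\operatorname{osc}(a)$ of $\pi_s^\intercal a$. Set $y_0:=\mathbf h_0^\intercal\pi_0$ and $\psi_s:=\pi_s^\intercal\mathbf e_{i_s}$. By (5),

$$\mathbf h_k-\mathbf 1y_k^\intercal=\big(\hat{\mathbf W}(k,0)-\mathbf 1\pi_0^\intercal\big)\mathbf h_0-\gamma\sum_{s<k}\big(\hat{\mathbf W}(k,s)-\mathbf 1\pi_s^\intercal\big)\mathbf e_{i_s}z_s^\intercal .$$

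Taking $a=\mathbf e_{i_s}$, and $a=\mathbf h_0v$ for unit vectors $v$, gives (7).

Part (ii): Fix $k$. Unrolling (6) gives

$$z_k=\sum_i\sum_{s=0}^ka_{i,s}(g_{i,s}-g_{i,s-1}),\qquad a_{i,s}:=\hat{\mathbf M}(k,\max\{s-1,0\})_{i_k,i}.$$

Set $a_{i,-1}:=\phi_k:=\hat{\mathbf M}(k,0)_{i_k,i_k}$ and $a_{i,k+1}:=0$. Define $c^i_{k,k-s}:=a_{i,s}-a_{i,s+1}$ for $-1\le s\le k$. Summation by parts and telescoping give the two identities in (8).

Let $I_s$ be the interval spanned by row $i_k$ of $\hat{\mathbf M}(k,s)$. Column stochasticity gives $I_0\subseteq\dots\subseteq I_k$, and Lemma 1 gives $|I_s|\le\omega_{k-s+1}$. For $-1\le s<k$, both $a_{i,s}$ and $a_{i,s+1}$ lie in $I_{\max\{s,0\}}$, so $|c^i_{k,k-s}|\le\omega_{k-s}$. Also $|c^i_{k,0}|\le1\le\omega_0$.

Part (iii): Lemma 1 (i) and the nesting in Part (i) give $\psi_k\ge\eta$. If $k\ge B$, then $\phi_k\in I_{k-B}\subseteq[\eta,1]$. If $k<B$, the diagonal entries give $\phi_k\ge\underline w^k\ge\eta$. □

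Let $A_{i,k}$ be the estimate used in $g_{i,k}$, and define the mean learning error

$$\Lambda_K:=\max_i\frac1K\sum_{k=0}^{K-1}\mathbf E\|A_{i,k}-A_i\|_F^2 .$$

Put $\Delta:=F(y_0)-F^\star$ and $\Gamma:=\max_i\|\nabla f_i(y_0)\|+LHX$. The following estimate is the core of the proof. It holds for any deterministic learning rates.

**Proposition 1.** *Let Assumptions 1–4 hold, let $K$ be a positive multiple of $T$, and let $0<\gamma\le\gamma_0:=\alpha/(168nLH^2)$. Then*

$$\|\nabla F(\bar x_k)\|_K^2\le\frac{16\Delta}{\alpha\gamma K}+\frac{337n^3LH^4}{\alpha}\big(1+2\|A\|^2+2\Lambda_K\big)\gamma\sigma^2+\frac{80n^2H^2}{\alpha^2}\Big(\delta^2\Lambda_K+\frac{\Gamma^2}K\Big).\tag{9}$$

*Proof.* Write $G_k:=\nabla F(y_k)$, $G:=\|G_k\|_K$, $Z:=\|z_k\|_K$ and

$$\mu:=\gamma nLH^2\le\frac\alpha{168},\quad\hat\sigma:=nH\sigma\sqrt{1+2\|A\|^2+2\Lambda_K},\quad\theta:=nH\Big(\delta\sqrt{\Lambda_K}+\frac\Gamma{\sqrt K}\Big).$$

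The stored gradient $g_{i,k}$ was queried at $x_{i,k}$. Let $\epsilon_{i,k}$ be its deviation from its conditional mean given the history before that query. By (2) and Assumptions 3 and 4,

$$g_{i,k}=\nabla f_i(x_{i,k})+b_{i,k}+\epsilon_{i,k},\qquad\|b_{i,k}\|_K\le\delta\sqrt{\Lambda_K},\qquad\|\epsilon_{i,k}\|_K\le\frac{\hat\sigma}{nH}.\tag{10}$$

Indeed, $\|b_{i,k}\|\le\delta\|A_{i,k}-A_i\|$, and the conditional variance is at most $(1+\|A_{i,k}\|^2)\sigma^2$. Since $\nabla f_i$ grows at most linearly, induction shows that all iterates are square integrable.

For $k<0$, set $y_k:=y_0$ and $b_{i,k}:=\epsilon_{i,k}:=0$. For $j>k+1$, set $c^i_{k,j}:=0$. Lemma 2 (i) and the triangle inequality give

$$\|y_k-y_{k-j}\|_K\le j\gamma Z,\qquad\|x_{i,k}-y_k\|_K\le H\big(X/\sqrt K+\gamma Z\big).\tag{11}$$

*Step 1: The direction.* Let $e_{i,k}:=g_{i,k}-\epsilon_{i,k}-\nabla f_i(y_k)$ for $k\ge-1$, and $e_{i,k}:=0$ for $k<-1$. Since $e_{i,-1}=-\nabla f_i(y_0)$, (10) and (11) give $\|e_{i,k-j}\|_K\le\theta/(nH)+\gamma LHZ$ for every $j\ge0$. All agents have the same total weight in (8), so

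$$z_k=\phi_kG_k+N_k+Q_k,\tag{12}$$

where

$$N_k:=\sum_{i,j}c^i_{k,j}\epsilon_{i,k-j},\qquad Q_k:=\sum_{i,j}c^i_{k,j}\big[e_{i,k-j}+\nabla f_i(y_{k-j})-\nabla f_i(y_k)\big].$$

The triangle inequality yields $\|N_k\|_K\le\hat\sigma$ and

$$\|Q_k\|_K\le n\sum_j\omega_j\Big[\frac\theta{nH}+\gamma L(H+j)Z\Big]\le\theta+2\mu Z.\tag{13}$$

Thus $Z\le G+\hat\sigma+\theta+2\mu Z$, and so $Z\le2(G+\hat\sigma+\theta)$.

*Step 2: The noise.* A stored gradient is at most $T$ iterations old. Hence $G_{k-j-T}$ is determined before the query that produces $\epsilon_{i,k-j}$, and their inner product has mean zero. Subtracting these zero terms and using the Cauchy–Schwarz inequality with (10) and (11),

$$\begin{aligned}|\langle\psi_kG_k,N_k\rangle_K|&\le\sum_{i,j}\omega_j\|G_k-G_{k-j-T}\|_K\,\|\epsilon_{i,k-j}\|_K\\&\le\frac{\gamma nLZ\hat\sigma}H\sum_j\omega_j(j+T)\le2\mu Z\hat\sigma.\end{aligned}\tag{14}$$

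*Step 3: The roots.* Cut $\{0,\dots,K-1\}$ into blocks $J$ of $T$ consecutive iterations. For $k,l\in J$,

$$\|G_k\|^2\le2\|G_l\|^2+2(\gamma nL)^2T\sum_{t\in J}\|z_t\|^2 .$$

Average over $l\in J$ with weights proportional to $\psi_l\phi_l$. By Lemma 2 (iii), $\sum_{l\in J}\psi_l\phi_l\ge r\eta^2$. Summing over $k$ and taking expectations gives

$$\frac\alpha2G^2\le\langle\psi_kG_k,\phi_kG_k\rangle_K+\mu^2Z^2.\tag{15}$$

*Step 4: Descent.* Since $F$ is $nL$-smooth,

$$F(y_{k+1})\le F(y_k)-\gamma\psi_k\langle G_k,z_k\rangle+\tfrac12nL\gamma^2\|z_k\|^2.$$

With $\Delta_K:=F(y_0)-\mathbf EF(y_K)\le\Delta$, summation gives $\langle\psi_kG_k,z_k\rangle_K\le\Delta_K/(\gamma K)+\mu Z^2/2$. Substitute $\phi_kG_k=z_k-N_k-Q_k$ in (15), and use (13), (14) and the bound on $Z$:

$$\begin{aligned}\frac\alpha2G^2&\le\frac{\Delta_K}{\gamma K}+\theta G+\Big(\frac\mu2+\mu^2\Big)Z^2+2\mu Z(G+\hat\sigma)\\&\le\frac{\Delta_K}{\gamma K}+\theta G+7\mu(G+\hat\sigma+\theta)^2 .\end{aligned}$$

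Here $\theta G\le\frac\alpha8G^2+\frac2\alpha\theta^2$, and the last term is at most $\frac\alpha8(G^2+\theta^2)+21\mu\hat\sigma^2$. Therefore

$$G^2\le\frac{4\Delta_K}{\alpha\gamma K}+\frac{84\mu\hat\sigma^2}\alpha+\frac{9\theta^2}{\alpha^2}.\tag{16}$$

Finally, (11) gives

$$\|\nabla F(\bar x_k)\|_K\le G+\theta+\mu Z\le(1+2\mu)(G+\theta)+2\mu\hat\sigma.$$

The square of the right-hand side is at most $4G^2+4\theta^2+\mu\hat\sigma^2$. Inserting (16) and $\theta^2\le2n^2H^2(\delta^2\Lambda_K+\Gamma^2/K)$ proves (9). □

It remains to bound the learning error, which does not depend on the iterates.

**Lemma 3.** *Let Assumptions 2 and 4 hold, let $K$ be a positive multiple of $T$, and let $\nu_t=2/(t+t_0)$ with $t_0\ge6d$. Then*

$$\Lambda_K\le\min\Big\{\frac{c_a}{t_0},\ \frac{c_aT\ln(1+K)}K\Big\},\qquad c_a:=\max_i\max\big\{t_0\|A_i^0-A_i\|_F^2,\ 8d\operatorname{tr}\Sigma_i\big\}.$$

*Proof.* By (3), the error $E_t:=A_i^t-A_i$ satisfies $E_{t+1}=E_t(\mathbf I-\nu_tuu^\intercal)+\nu_t(\zeta'-\zeta)u^\intercal$, where $E_t,u,\zeta,\zeta'$ are independent. Since $\mathbf E(uu^\intercal)^2=(d+2)\mathbf I$, the numbers $\beta_t:=\mathbf E\|E_t\|_F^2$ obey

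$$\beta_{t+1}=\big(1-2\nu_t+(d+2)\nu_t^2\big)\beta_t+2d\nu_t^2\operatorname{tr}\Sigma_i.\tag{17}$$

Put $m=t+t_0$. As $(d+2)\nu_t\le1$, the bound $\beta_t\le c_a/m$ implies

$$\beta_{t+1}\le\Big(1-\frac2m\Big)\frac{c_a}m+\frac{c_a}{m^2}\le\frac{c_a}{m+1}.$$

So $\beta_t\le c_a/(t+t_0)$ for all $t$. Since $A_{i,k}=A_i^t$ with $t\ge\lfloor k/T\rfloor$, we get $\Lambda_K\le\frac TK\sum_{t<K/T}\frac{c_a}{t+t_0}$, which gives both bounds. □

The main theorem now follows by substitution.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $K$ be a positive multiple of $T$. Take $\nu_t=2/(t+t_0)$ with $t_0\ge6d$, and $\gamma=1/(\sigma\sqrt{rK}+\bar\gamma^{-1})$ with $0<\bar\gamma\le\gamma_0$. The values $t_0=6dT$ and $\bar\gamma$ of [1, Theorem 1] satisfy these conditions. Then*

$$\begin{aligned}\frac1K\sum_{k=0}^{K-1}\mathbf E\|\nabla F(\bar x_k)\|^2\le{}&\Big(\frac{16T\Delta}{\eta^2}+C_1\Big)\frac\sigma{\sqrt{rK}}+\frac{16T\Delta}{r\eta^2\bar\gamma K}\\&+C_2\,\frac{\Gamma^2+c_aT\delta^2\ln(1+K)}K,\end{aligned}\tag{18}$$

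*where $C_1:=337n^3LH^4(1+2\|A\|^2+2c_a/t_0)/\alpha$ and $C_2:=80n^2H^2/\alpha^2$.*

*Proof.* Insert Lemma 3 and the value of $\gamma$ into (9), and use $\gamma\sigma^2\le\sigma/\sqrt{rK}$. This gives (18).

By its definition in [1, (21)], the $\bar\gamma$ used there is at most $\alpha/(32(1+18c_4))$. The constants of [1] satisfy $c_4\ge Sc_1^2c_2^2L^2/(1-\kappa)^4$, with $S\ge n$, $c_1^2\ge n/(1-\eta)^2$ and $c_2\ge1/(1-\eta)$. Hence $c_4\ge(nLH^2)^2$, and $32(1+18c_4)\ge64\sqrt{18c_4}\ge168nLH^2$. Thus $\bar\gamma\le\gamma_0$. □

Theorem 1 gives the rate $\mathcal O(1/\sqrt K)$, and in particular the rate of [1]. The term $\ln K/\sqrt K$ arises there because [1, Lemma 4] weights the tracking error, which contains the learning error, by $1/\gamma$. In (9) the learning error carries no such weight. Step 2 also bounds the correlation between the iterate and the noise held in the tracker. That term is omitted between (37) and (39) of [1], although both factors depend on the same past samples.

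The statement in [1] writes $\nu_k=2/(k+6dT)$ without separating the two counters. Its proof invokes [4, Lemma 21], in which the index counts the updates of the estimate, as it does in (3). The next result settles the other reading.

**Theorem 2.** *In the setting of Theorem 1, with $\sigma>0$, suppose instead that a query producing a new gradient $g_{i,k}$ uses the learning rate $2/(k+6dT)$. Then*

$$\|\nabla F(\bar x_k)\|_K^2=\mathcal O(K^{-\lambda}),\qquad\lambda:=\min\{1/2,\,4/T\}.$$

*For every $T\ge9$ there is an instance on which the left-hand side is at least $cK^{-4/T}$ for some $c>0$ and all large $K$.*

*Proof.* See Appendix A. □

Under this reading, the rate $\mathcal O(\ln K/\sqrt K)$ therefore holds for all instances exactly when $T\le8$.

## IV. Conclusion

The convergence of DASYAGT follows from one property of its tracker: it is a moving average of past gradients, with geometrically decaying signed weights whose total is the same for all agents. Together with the slow motion of the iterates, this property controls heterogeneity, delays and correlated noise, and gives the rate $\mathcal O(1/\sqrt K)$. We have not optimized the dependence on the network, which remains exponential in $B$, as in [1], [8].

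## Appendix

### A. Proof of Theorem 2

*Upper bound.* Query number $t$ of an agent produces $g_{i,k}$ with $t\le k\le tT$. With $m=t+6d$, its learning rate $\nu$ lies in $[2/(Tm),\,2/m]$. By (17), $\beta_{t+1}\le(1-\nu)\beta_t+\nu\operatorname{tr}\Sigma_i$, so $\beta_t$ is bounded. Using (17) again,

$$\beta_{t+1}\le(1-\lambda/m)\beta_t+C/m^2$$

for a constant $C$. Since $(m+1)^\lambda(1-\lambda/m)\le m^\lambda$, we have $(m+1)^\lambda\beta_{t+1}\le m^\lambda\beta_t+2Cm^{-3/2}$. Thus $\beta_t=\mathcal O(m^{-\lambda})$ and $\Lambda_K=\mathcal O(K^{-\lambda})$. Now apply (9).

*Lower bound.* Take $n=T\ge9$, the complete graph with uniform weights, cyclic activations and no delays. In dimension one, let

$$\ell_i(x;\xi)=\sqrt{1+x^2}+\xi,\qquad A_i=0,\quad\zeta_i=0,\quad A_i^0=1,\quad x_{i,0}=0.$$

The assumptions hold with $L=1$, $\delta=2$ and any $\sigma>0$, whichever gradient $\delta$ is taken to bound. Here $\epsilon_{i,k}=0$ and $b_{i,k}=A_{i,k}$.

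Query number $t$ has $\nu\le2/(T(t+5))$, and $\mathbf EA_i^{t+1}=(1-\nu)\mathbf EA_i^t$. So on $0\le k<K$ the means $\bar b_{i,k}:=\mathbf Eb_{i,k}$ are nonincreasing and lie in $[c'K^{-2/T},1]$, with $c'>0$ independent of $K$.

Inequality (16) gives $G=\mathcal O(1)$, and hence $Z=\mathcal O(1)$. Its left-hand side is nonnegative and $F(y)\ge|y|$, so it also gives $\mathbf E|y_K|/(\gamma K)=\mathcal O(K^{-4/T})$.

Separate the terms $b_{i,k-j}$ from $Q_k$ in (12). By the estimate (13) without those terms, the rest has norm $\mathcal O(K^{-1/2})$. Monotonicity gives $\sum_{k<K}|\bar b_{i,k-j}-\bar b_{i,k}|\le2j$. Therefore, by (8),

$$\frac{y_0-\mathbf Ey_K}{\gamma K}=\frac1K\sum_{k<K}\psi_k\mathbf Ez_k=\frac1K\sum_{k<K}\psi_k\phi_k\Big(\mathbf EG_k+\sum_i\bar b_{i,k}\Big)+\mathcal O(K^{-1/2}).$$

Since $\frac1K\sum_{k<K}\psi_k\phi_k\ge\alpha$, it follows that $G\ge\alpha c'K^{-2/T}-\mathcal O(K^{-4/T})$. By (11), $\|\nabla F(\bar x_k)-G_k\|_K=\mathcal O(K^{-1/2})$, and the claim follows. □

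### B. The Role of Assumption 3 (ii)

Take $n=d=T=1$, $D=0$, $\xi\equiv0$, $x_0=0$, $A^0=1$ and $\ell(x;\xi)=\sin x+ax\xi$. Then $|\nabla_x\ell|\le1$ almost surely. If $\delta$ bounds only this gradient, the right-hand side of [1, (20)] is independent of $a$ and tends to zero with $K$.

The iteration is

$$x_{k+1}=x_k-\gamma(\cos x_k+aA^kx_k),\qquad A^k=A^{k-1}(1-\nu_{k-1}u_{k-1}^2).$$

Fix $K$ and let $a\to\infty$. Then $x_1=-\gamma$, and by induction $|x_k|\to\infty$ almost surely for each $k\ge2$. For $k\ge1$, the variables $x_k$ and $A^{k-1}$ are independent of $u_{k-1}$. The characteristic function of $u_{k-1}^2$ and dominated convergence then give

$$|\mathbf E\cos2x_{k+1}|\le\mathbf E\big[1+16(\gamma a\nu_{k-1}A^{k-1}x_k)^2\big]^{-1/4}\to0 .$$

Hence $\mathbf E|F'(x_k)|^2\to\frac12$ for each $k\ge2$, which contradicts that bound when $K$ is large.
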